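# Discretization Complexity of Semi-infinite Programs with Existence Constraints on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many discretization points are needed for existence-constrained semi-infinite programs whose constraints are attached to the $n$ units of a network of bounded degree. The constraints may couple the upper-level variables arbitrarily, but are local in the medial- and lower-level variables. We assume uniformly bounded medial- and lower-level host sets, uniform Lipschitz constants, and a uniform error bound for the lower-level feasible set. Convexity is assumed only in the lower-level variables, and only outside an arbitrary set of marked units.

We show that the worst-case number of points is governed by one combinatorial quantity $p$, which depends on the network, the marked units, and the constraint tolerance $\tau$. The bounding procedures of Djelassi and Mitsos, run with a fixed restriction, stop after $n(2/\tau)^{O(p)}$ points. If the medial-level set is a product, $(2/\tau)^{O(p)}$ points chosen in advance suffice. Conversely, for every $\eta>0$, every network carries instances that require $2^{p^{1-\eta}}$ points, and $2^p$ points if no unit is marked. These lower bounds rescale $\tau$ by a constant and use a sufficiently large constant number of medial-level variables per unit.

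For product sets and no marked units, the number of points at fixed tolerance is therefore bounded independently of $n$ on lattices and planar networks. It is doubly exponential in $1/\tau$ on large binary trees. On lattices of dimension $d\ge2$, randomly marked units cause a transition from polynomial to nearly exponential growth in $n$ at a density of order $\tau^d$.

**Keywords** Semi-infinite programming · Adjustable robust optimization · Discretization · Networks · Global optimization

**Mathematics Subject Classification** 90C34 · 90C26 · 90C35 · 90C60

## 1 Introduction

An existence-constrained semi-infinite program (ESIP) asks for the best design such that every realization of an uncertain parameter admits a feasible operating decision. Design, parameter, and operating decision form the upper, medial, and lower level of the problem. This structure underlies the design of flexible chemical plants [2] and adjustable robust optimization [3]. It is also used for transmission grids [4] and multi-energy systems [5]. Such systems are typically networks of many small units.

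Djelassi and Mitsos [1] solve ESIPs globally without convexity assumptions. Their algorithm builds on the adaptive discretization of Blankenship and Falk [6] and on the restriction technique of Mitsos [7]. It collects medial-level points and gives each of them its own copy of the lower-level variables, as does column-and-constraint generation [8]. They prove finite termination, and they identify the growth of the subproblems with the number of points as an obstacle to tractability. This leaves the question of how many points a large system requires.

The general answers are exponential. Under joint convexity, the vertices of a polyhedral medial-level set suffice [2, 8], but a box has exponentially many. Packing arguments yield bounds that are exponential in the number of upper-level variables or in the dimension of the discretized set [9, 10]. For problems that are convex in the upper-level variables, a small optimal discretization exists [11], but this does not bound the number of iterations needed to find it. Bounds on the number of lower-level decisions that must be prepared in advance [12] concern a different quantity.

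Network structure has been exploited by other means. Bounded treewidth permits compact approximations of single-level polynomial programs [13] and dynamic programming for quantified problems over finite domains [14]. Under second-order regularity, sensitivities decay exponentially along the network [15]. We know of no result that relates the discretization of an ESIP to the geometry of its network.

In this article, we establish such a relation for every network of bounded degree and every placement of nonconvex units. Two quantities enter. The first, $s(\varepsilon)$, is the smallest size of the pieces into which the network can be cut at random if no edge may be cut with probability above $\varepsilon$. The second, $m(\varepsilon)$, is the size of the largest connected region that lies at distance less than $1/\varepsilon$ from the nonconvex units. Let $N(\tau)$ be the worst-case number of points needed at tolerance $\tau$, for normalized Lipschitz constraints and a box as the medial-level set. If the number of medial-level variables per unit is a sufficiently large constant, Theorem 4.3 states that

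$$
\max\{s(C\tau),\,m(C\tau)^{1-\eta}\}\;\le\;\log_2N(\tau)\;\le\;C\max\{s(\tau/3),\,m(\tau/3)\}\log_2(1/\tau)
$$

for $\tau<1/C$. Here $\eta\in(0,1)$ is arbitrary, and $C$ depends on the network only through its degree bound. The adaptive procedures of [1], run with a fixed restriction, obey a bound of the same form with an additional factor $n$ in the number of points (Theorem 3.1). They need no knowledge of the network to do so.

Some of the tools are borrowed. Averaging the solutions of overlapping subproblems is a technique from distributed linear programming [16, 17]. The quantity $s$ is an edge version of fractional fragility [18, 19] and is related to Yu's property A [20]. The duality argument in Lemma 4.1 is standard in that area; see, e.g., [21]. The contributions of this article are the resulting bounds on discretizations, the treatment of nonconvex units, and the hard instances on every network.

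Section 2 contains the definitions and assumptions. Section 3 states the algorithm and proves the upper bounds, and Sect. 4 proves the lower bounds. Section 5 evaluates the bounds for specific networks, and Sect. 6 concludes.

## 2 Preliminaries

We first fix the problem class and the combinatorial quantities that appear in the bounds.

### 2.1 Definitions

**Definition 2.1** (*Notation*) A *network* is a finite simple graph $(\mathcal V,\mathcal E)$ with $\mathcal E\neq\emptyset$, together with a set $\mathcal W\subseteq\mathcal V$ of *marked* vertices. Its $n$ vertices are called *units*, and $\Delta\ge2$ is an upper bound on their degrees. A nonempty set of units is *connected* if it induces a connected subgraph. Distances between units are graph distances. Distances between vectors refer to the maximum norm $\|\cdot\|$.

**Definition 2.2** (*Network ESIP*) We consider the problem

$$
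f^*=\inf_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad\forall y\in\mathcal Y\;\Big[\exists z\in\mathcal Z(y):\ \max_{v\in\mathcal V}g_v(x,y_v,z)\le0\Big],\tag{ESIP}
$$

where $y=(y_v)_{v\in\mathcal V}$ with $y_v\in[0,1]^b$, $z=(z_v)_{v\in\mathcal V}$, and

$$
\mathcal Z(y)=\{z\in\mathcal Z^0:\ h_v(y_v,z)\le0\ \text{ for all }v\in\mathcal V\},\qquad\mathcal Z^0=\prod_{v\in\mathcal V}\mathcal Z_v .
$$

The functions $g_v$ and $h_v$ depend on $z$ only through the variables of $v$ and its neighbors.

Several constraints at one unit are combined by taking their maximum. Since $\mathcal Y$ need not be a product, a parameter that affects several units can be represented by copies.

**Definition 2.3** (*Patches*) Let $\varepsilon\in(0,1)$.

(i) $s(\varepsilon)$ is the least integer $s$ for which there is a random partition of $\mathcal V$ into connected sets of at most $s$ units that cuts each edge with probability at most $\varepsilon$. An edge is *cut* if its ends lie in different parts.

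(ii) $\mathcal W_\varepsilon$ is the set of units at distance less than $1/\varepsilon$ from $\mathcal W$, and $m(\varepsilon)$ is the size of its largest connected component. If $\mathcal W=\emptyset$, then $m(\varepsilon)=0$.

(iii) The *patch size* is $p(\varepsilon)=\max\{s(\varepsilon),m(\varepsilon)\}$. An *$\varepsilon$-patch* is a connected set of at most $p(\varepsilon)$ units.

Note that $2\le s(\varepsilon)\le n$. The following count is used repeatedly.

**Proposition 2.1** *A unit belongs to at most $\Delta^{2j-2}$ connected sets of size $j$.*

*Proof* Traversing a spanning tree shows that each such set is the vertex set of a walk of length $2j-2$ that starts at the given unit. □

### 2.2 Assumptions

The first two assumptions fix the scale on which tolerances are measured. They also confine nonconvexity in $z$ to the marked units.

**Assumption 1** (*Host sets*) The sets $\mathcal X$, $\mathcal Y\subseteq[0,1]^{bn}$, and $\mathcal Z_v$ are nonempty compact subsets of finite-dimensional spaces. Each $\mathcal Z_v$ has diameter at most $1$ and is convex if $v\notin\mathcal W$.

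**Assumption 2** (*Defining functions*) The functions $f$, $g_v$, and $h_v$ are defined and continuous for $x\in\mathcal X$, $y_v\in[0,1]^b$, and $z\in\operatorname{conv}\mathcal Z^0$. It holds that

$$
|g_v(x,y_v,z)-g_v(x,y_v',z')|\le\|y_v-y_v'\|+\|z-z'\|,
$$

and likewise for $h_v$. If $v\notin\mathcal W$, then $g_v$ and $h_v$ are convex in $z$.

No convexity is required in $x$ or $y$. The choice $\mathcal W=\mathcal V$ removes convexity altogether.

**Assumption 3** (*Error bound*) There is $\kappa\ge0$ such that for all $y\in\mathcal Y$ and $z\in\mathcal Z^0$, some $z'\in\mathcal Z(y)$ satisfies

$$
\|z'-z\|\le\kappa\max_v\max\{0,h_v(y_v,z)\}.
$$

If all constraints are placed in the functions $g_v$, so that $h_v\equiv0$, Assumption 3 holds with $\kappa=0$. Model equations that couple units are covered when they satisfy this error bound, and our estimates are uniform in $n$ only if $\kappa$ is.

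## 3 Solution Algorithm

We first show that the lower-level program is determined, up to a small error, by its restrictions to patches. Both upper bounds follow from this fact.

### 3.1 Subproblems

The lower- and medial-level programs are

$$
\psi(x,y)=\min_{z\in\mathcal Z(y)}\max_{v\in\mathcal V}g_v(x,y_v,z),\tag{LLP}
$$

$$
\Psi(x)=\sup_{y\in\mathcal Y}\psi(x,y).\tag{MLP}
$$

Under Assumptions 1–3, $\mathcal Z(y)$ is nonempty and compact. Hence, $x$ is ESIP feasible exactly if $\Psi(x)\le0$. We write

$$
f^*(\rho)=\inf\{f(x):x\in\mathcal X,\ \Psi(x)\le\rho\},
$$

so that $f^*(\tau)\le f^*\le f^*(-\tau)$ for $\tau>0$.

For a discretization $\mathcal D=\{y^1,\dots,y^N\}\subseteq\mathcal Y$, the discretized program is

$$
f_{\mathcal D}(\rho)=\min_{x\in\mathcal X,\ z^k\in\mathcal Z(y^k)}f(x)\quad\text{s.t.}\quad g_v(x,y^k_v,z^k)\le\rho\ \text{ for all }v,k.\tag{DP}
$$

For $\rho=0$ and $\rho<0$, this is the lower and the upper bounding program of [1], respectively. In all cases, $f_{\mathcal D}(\rho)\le f^*(\rho)$.

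Finally, the lower-level program of a patch $\mathcal S$ retains only the constraints of that patch:

$$
\psi_{\mathcal S}(x,y)=\min\Big\{\max_{v\in\mathcal S}g_v(x,y_v,z):\ z\in\mathcal Z^0,\ h_v(y_v,z)\le0\text{ for }v\in\mathcal S\Big\}.
$$

Clearly, $\psi_{\mathcal S}\le\psi$. The next lemma is an approximate converse.

**Lemma 3.1** *Let Assumptions 1–3 hold, and let $\varepsilon\in(0,1)$, $x\in\mathcal X$, $y\in\mathcal Y$, and $t\in\mathbb R$. Suppose that for every $\varepsilon$-patch $\mathcal S$, there is $y^{\mathcal S}\in\mathcal Y$ with $\psi_{\mathcal S}(x,y^{\mathcal S})\le t$ and $\|y^{\mathcal S}_v-y_v\|\le\varepsilon$ for all $v\in\mathcal S$. Then*

$$
\psi(x,y)\le t+3(1+\kappa)\varepsilon .
$$

*Proof* For each patch, let $z^{\mathcal S}\in\mathcal Z^0$ attain $\psi_{\mathcal S}(x,y^{\mathcal S})$. By Assumption 2,

$$
g_v(x,y_v,z^{\mathcal S})\le t+\varepsilon,\qquad h_v(y_v,z^{\mathcal S})\le\varepsilon\qquad\text{for }v\in\mathcal S.\tag{1}
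$$

We assign to each unit $v$ a random patch $\mathcal S(v)$ that contains it. Let

$$
\theta(v)=\max\{0,\,1-\varepsilon\operatorname{dist}(v,\mathcal W)\},
$$

with $\theta\equiv0$ if $\mathcal W=\emptyset$. Draw a partition as in Definition 2.3(i) and an independent uniform number $\omega\in(0,1)$. If $\omega<\theta(v)$, then $v\in\mathcal W_\varepsilon$, and we let $\mathcal S(v)$ be its component in $\mathcal W_\varepsilon$. Otherwise, $\mathcal S(v)$ is the part that contains $v$.

For a marked unit, $\theta(v)=1$, so $\mathcal S(v)$ is deterministic. For adjacent units $u$ and $v$, the patches can differ only if the edge is cut or $\omega$ lies between $\theta(u)$ and $\theta(v)$. Thus,

$$
\mathbb P[\mathcal S(u)\ne\mathcal S(v)]\le2\varepsilon.\tag{2}
$$

Define $\bar z_v=\mathbb E\big[z_v^{\mathcal S(v)}\big]$. For each $v$, the set $\mathcal Z_v$ is convex or $\mathcal S(v)$ is deterministic. Hence, $\bar z\in\mathcal Z^0$.

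Now fix $v$ and put $\hat z=\mathbb E\big[z^{\mathcal S(v)}\big]$. The inequalities (1) for the unit $v$ remain valid at $\hat z$. This follows from Jensen's inequality if $v\notin\mathcal W$, and from $\hat z=z^{\mathcal S(v)}$ if $v\in\mathcal W$. Moreover, $\hat z_v=\bar z_v$. For each neighbor $u$ of $v$, inequality (2) and the diameter bound give $\|\hat z_u-\bar z_u\|\le2\varepsilon$. Since $g_v$ and $h_v$ involve no other lower-level variables,

$$
g_v(x,y_v,\bar z)\le t+3\varepsilon,\qquad h_v(y_v,\bar z)\le3\varepsilon .
$$

This holds for every $v$. Assumption 3 provides a point of $\mathcal Z(y)$ within distance $3\kappa\varepsilon$ of $\bar z$, and the Lipschitz bound completes the proof. □

Taking $y^{\mathcal S}=y$ shows that $\Psi(x)$ exceeds $\max_{\mathcal S}\sup_y\psi_{\mathcal S}(x,y)$ by at most $3(1+\kappa)\varepsilon$. Up to this error, (MLP) thus decomposes into independent max-min problems on patches.

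### 3.2 Algorithm Statement

Algorithm 1 consists of the lower and upper bounding procedures of [1]. In contrast to [1], the restriction is held fixed, the lower bounding procedure stops at violation $\tau$, and the optional restriction procedure is omitted.

As in [1], we assume access to approximate global subsolvers. A solution of (DP) either proves infeasibility or returns a feasible $\bar x$ and a bound $f^-$ with

$$
f^-\le f_{\mathcal D}(\rho)\le f(\bar x)\le f^-+\varepsilon^{NLP}.
$$

A solution of (MLP) returns $\bar y\in\mathcal Y$ and a bound $\Psi^+$ with

$$
\Psi(\bar x)\le\Psi^+\le\psi(\bar x,\bar y)+\varepsilon^{MMP}.
$$

**Algorithm 1** Inputs are $\tau\in(0,1]$, $\varepsilon^{NLP}>0$, and $\varepsilon^{MMP}\in(0,\tau/2]$.

1. Set $\mathcal D\leftarrow\emptyset$ and $\rho\leftarrow0$.
2. Solve (DP) to obtain $\bar x$ and $f^-$. If it is infeasible, report $f^*(\rho)=\infty$ and terminate.
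3. Solve (MLP) at $\bar x$ to obtain $\bar y$ and $\Psi^+$.
4. If $\Psi^+>\rho+\tau$, add $\bar y$ to $\mathcal D$ and go to Line 2.
5. If $\rho=0$, set $LBD\leftarrow f^-$ and $\rho\leftarrow-\tau$, and go to Line 2.
6. Set $x^*\leftarrow\bar x$ and terminate.

### 3.3 Proof of the Upper Bounds

Given $\varepsilon$, split the projection of $\mathcal Y$ onto each $y_v$ into at most $Q$ *cells* of diameter at most $\varepsilon$. One can always take $Q=\lceil1/\varepsilon\rceil^b$. If $\mathcal Y\subseteq\{0,1\}^{bn}$, one can take $Q=2^b$.

**Theorem 3.1** *Let Assumptions 1–3 hold and $\varepsilon=\tau/(6+6\kappa)$. Algorithm 1 terminates after adding at most*

$$
n\,(\Delta^2Q)^{p(\varepsilon)}
$$

*points. A report in Line 2 is correct. If $LBD$ is set, then*

$$
f^*(\tau)-\varepsilon^{NLP}\le LBD\le f^*.
$$

*If $f^*(-\tau)<\infty$, the algorithm returns an ESIP feasible point with $f(x^*)\le f^*(-\tau)+\varepsilon^{NLP}$.*

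*Proof* A *pattern* is an $\varepsilon$-patch together with a choice of one cell for each of its units. A point $y$ *realizes* the pattern if each of the corresponding components $y_v$ lies in the chosen cell. By Proposition 2.1, the number of patterns is at most

$$
n\sum_{j=1}^{p(\varepsilon)}\Delta^{2j-2}Q^j\le n(\Delta^2Q)^{p(\varepsilon)}.
$$

Suppose that $\bar y$ is added in Line 4. Then

$$
\psi(\bar x,\bar y)>\rho+\tau/2=\rho+3(1+\kappa)\varepsilon,
$$

while $\psi(\bar x,y^k)\le\rho$ for all earlier points $y^k$. If every pattern realized by $\bar y$ were realized by an earlier point, this would contradict Lemma 3.1. Each added point therefore realizes a new pattern, which proves the bound.

A report in Line 2 is correct because $f_{\mathcal D}(\rho)\le f^*(\rho)$. The same inequality gives $LBD\le f^*$. When $LBD$ is set, we have $\Psi(\bar x)\le\tau$, so

$$
LBD\ge f(\bar x)-\varepsilon^{NLP}\ge f^*(\tau)-\varepsilon^{NLP}.
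$$

If $f^*(-\tau)<\infty$, then (DP) is never infeasible and Line 6 is reached. There, $\Psi(x^*)\le0$ and $f(x^*)\le f_{\mathcal D}(-\tau)+\varepsilon^{NLP}\le f^*(-\tau)+\varepsilon^{NLP}$. □

In particular, suppose as in [1] that there is an $\hat\varepsilon^f$-optimal Slater point, and that its margin is at least $\tau$. Then $x^*$ is feasible and $(\hat\varepsilon^f+\varepsilon^{NLP})$-optimal.

The factor $n$ cannot be dropped from Theorem 3.1. For $\mathcal X=\mathcal Y=[0,1]^n$, $f=\sum_vx_v$, $g_v=y_v-x_v$, and $\tau<1$, the subsolver may return the $n$ unit vectors one at a time. For product sets, the factor disappears if each point serves many patches at once.

**Theorem 3.2** *Let Assumptions 1–3 hold with $\mathcal Y=\prod_v\mathcal Y_v$. Let $\tau\in(0,1]$, $\varepsilon=\tau/(3+3\kappa)$, and let $p\ge p(\varepsilon)$ be an integer. There is a discretization $\mathcal D$ with*

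$$
|\mathcal D|\le1+p^2Q^p\ln(\Delta Q)
$$

*that depends only on the network, $\mathcal Y$, $\varepsilon$, and $p$, and that satisfies*

$$
\Psi(x)\le\max_{y\in\mathcal D}\psi(x,y)+\tau\qquad\text{for all }x\in\mathcal X.\tag{3}
$$

*Consequently, every $x$ that is feasible in (DP) with $\rho=-\tau$ is ESIP feasible, and*

$$
f^*(\tau)\le f_{\mathcal D}(0)\le f^*\le f_{\mathcal D}(-\tau)\le f^*(-\tau).
$$

*Proof* A ball of radius $p-1$ contains at most $\Delta^p$ units. We can therefore color the units greedily with $\Delta^p$ colors such that units at distance at most $p-1$ have different colors. The units of any patch then have distinct colors.

We use the standard random construction of a covering array [22]. Consider an array with $N$ rows, one column per color, and independent uniform entries in $\{1,\dots,Q\}$. There are at most $(\Delta^pQ)^p\le(\Delta Q)^{p^2}$ ways to select $p$ columns and prescribe a value in each. A given prescription is missed by all rows with probability at most $\exp(-NQ^{-p})$. For $N>p^2Q^p\ln(\Delta Q)$, some array therefore meets all prescriptions.

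For each $v$, fix a list of $Q$ points of $\mathcal Y_v$ that meets every cell, with repetitions if necessary. Each row defines a point of $\mathcal Y$: its component at $v$ is the list element indexed by the entry in the column of the color of $v$. These $N$ points realize every pattern. Lemma 3.1 gives (3), and the remaining assertions follow from (3) and $f_{\mathcal D}(\rho)\le f^*(\rho)$. □

For fixed $p$, $Q$, and $\Delta$, the array does not depend on the network, and the coloring takes time $O(n)$. If $\mathcal Y$ is a box, the three-level problem thus reduces, at tolerance $\tau$, to an explicit single-level problem that is larger by only a constant factor. For polyhedral data, this problem is a linear program.

## 4 Lower Bounds

We now construct hard instances on an arbitrary network. In this section, $\mathcal Y$ is either $[0,1]^{bn}$ or $\{0,1\}^{bn}$, and $h_v\equiv0$. The upper level is

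$$
x=(\xi,t)\in\{0,1\}^{bn}\times[-1,1],\qquad f(x)=t .
$$

Design and parameter enter the constraints through the *detectors*

$$
\chi_v=\max\{0,\ 2\|y_v-\xi_v\|_1-2b+1\}\in[0,1].
$$

A detector is convex, piecewise linear, and $2b$-Lipschitz in $y_v$. It has two further properties.

(D1) For $y=\mathbf 1-\xi$, all detectors equal $1$.

(D2) For fixed $y$ and uniformly random $\xi$, the events $\{\chi_v>0\}$ are independent, and each has probability at most $2^{-b}$.

For (D2), note that $\chi_v>0$ forces $y_v$ and $\xi_v$ to differ by more than $1/2$ in every coordinate. At most one value of $\xi_v$ does so.

In both constructions, $\Psi(\xi,t)=\Psi(\xi,0)-t$ with $\Psi(\xi,0)\in[0,1/2]$. The instances therefore have near-optimal Slater points, and

$$
f^*(\rho)=f^*-\rho\qquad\text{for }|\rho|\le1/2.\tag{4}
$$

Units that a construction does not use receive $g_v=-t$. Units without lower-level variables receive $\mathcal Z_v=\{0\}$.

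### 4.1 Convex Lower Level

For edge weights $w_e\ge0$, write $w_v=\sum_{e\ni v}w_e$ and $w(\mathcal S)=\sum_{v\in\mathcal S}w_v$. Let $w(\mathcal S,\mathcal T)$ be the weight of the edges between disjoint sets $\mathcal S$ and $\mathcal T$.

**Lemma 4.1** *For every $\varepsilon\in(0,1)$, there are edge weights and a nonempty set $\mathcal U\subseteq\mathcal V$ such that every connected $\mathcal S\subseteq\mathcal U$ with $|\mathcal S|<s(\varepsilon)$ satisfies*

$$
w(\mathcal S,\mathcal U\setminus\mathcal S)>\tfrac{\varepsilon}{2}\,w(\mathcal S).\tag{5}
$$

*In particular, $w_v>0$ for all $v\in\mathcal U$.*

*Proof* Consider the partitions of $\mathcal V$ into connected sets of fewer than $s(\varepsilon)$ units. Every distribution on them cuts some edge with probability greater than $\varepsilon$. By the minimax theorem for finite games, there are weights with $\sum_ew_e=1$ such that each of these partitions cuts weight greater than $\varepsilon$.

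Start with $\mathcal U=\mathcal V$. As long as some connected $\mathcal S\subseteq\mathcal U$ with $|\mathcal S|<s(\varepsilon)$ violates (5), remove it from $\mathcal U$. If $\mathcal U$ became empty, the removed sets would form a partition that cuts weight at most $\frac\varepsilon2w(\mathcal V)=\varepsilon$, which is impossible. The last assertion follows from (5) for singletons. □

**Theorem 4.1** *Let $2^b\ge6\Delta^2$ and $\varepsilon\in(0,1)$. On every network, there is an instance that satisfies Assumptions 1–3 and (4), has jointly convex piecewise linear functions $g_v$, and for which*

$$
f_{\mathcal D}(0)\le f^*-\frac{\varepsilon}{8b}\qquad\text{whenever }|\mathcal D|\le2^{s(\varepsilon)}.
$$

*Proof* Take $w$ and $\mathcal U$ from Lemma 4.1 and write $s=s(\varepsilon)$.

*Construction.* Orient the edges within $\mathcal U$ arbitrarily. Give each such edge a variable $z_e\in[-1/2,1/2]$, which belongs to its tail and represents the flow $w_ez_e$. Let $F_v(z)$ be the net flow out of $v$, and define

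$$
g_v=\frac1{2b}\Big(\chi_v-\frac{F_v(z)}{w_v}\Big)-t\qquad\text{for }v\in\mathcal U .
$$

Since $F_v/w_v$ is $1$-Lipschitz, the assumptions hold.

*Optimal value.* The choice $z=0$ shows that $\Psi(\xi,t)\le1/(2b)-t$. For $y=\mathbf 1-\xi$ and any $z$, the net flows sum to zero. By (D1), the average of the $g_v$ over $\mathcal U$ with weights $w_v$ is then $1/(2b)-t$. Hence, $\Psi(\xi,t)=1/(2b)-t$ and $f^*=1/(2b)$.

*Choice of the design.* Let $|\mathcal D|\le2^s$ and draw $\xi$ uniformly. For each connected $\mathcal T\subseteq\mathcal U$ of size $s$, consider the event that some point of $\mathcal D$ makes all detectors in $\mathcal T$ positive. By (D2), its probability is at most $2^s2^{-bs}$. The event depends only on the $\xi_v$ with $v\in\mathcal T$. By Proposition 2.1, $\mathcal T$ meets at most $s\Delta^{2s}$ sets of the same kind, including itself.

The Lovász local lemma [23] states that all events can be avoided if $\mathrm e$ times the product of these two bounds is at most $1$. This is the case, since

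$$
\mathrm e\,s\,\Delta^{2s}\,2^s2^{-bs}\le\big(2\mathrm e\Delta^22^{-b}\big)^s\le1 .
$$

Fix a design $\xi$ that avoids all events.

*Choice of the flows.* For $y\in\mathcal D$, let $\mathcal B=\{v\in\mathcal U:\chi_v>0\}$. All components of $\mathcal B$ have fewer than $s$ units. Summing (5) over the components of any $\mathcal S\subseteq\mathcal B$ gives

$$
\tfrac12\,w(\mathcal S,\mathcal U\setminus\mathcal S)\ge\tfrac\varepsilon4\,w(\mathcal S).
$$

By the max-flow min-cut theorem, the capacities $w_e/2$ therefore suffice to send a supply of $\varepsilon w_v/4$ from every $v\in\mathcal B$ to $\mathcal U\setminus\mathcal B$. For this flow, $\chi_v-F_v/w_v$ is at most $1-\varepsilon/4$ on $\mathcal B$ and at most $1/2$ on $\mathcal U\setminus\mathcal B$. Thus, $(\xi,t)$ with $t=(1-\varepsilon/4)/(2b)$ is feasible in (DP) with $\rho=0$. □

### 4.2 Nonconvex Units

A signal that is passed along convex units can lose the tolerance at every step. A nonconvex unit can restore it by applying a threshold. The next construction uses the marked units in this way.

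**Theorem 4.2** *Let $\eta,\varepsilon\in(0,1)$, $\delta=(1-2^{-\eta})/2$, and $b\ge1/\delta$. On every network with $\mathcal W\ne\emptyset$, there is an instance that satisfies Assumptions 1–3 and (4), has piecewise linear functions $g_v$, and for which*

$$
f_{\mathcal D}(0)\le f^*-\frac{\varepsilon}{80b^2}\qquad\text{whenever }|\mathcal D|\le2^{m(\varepsilon)^{1-\eta}}.
$$

*Proof* Let $\mathcal C$ be a component of $\mathcal W_\varepsilon$ with $m(\varepsilon)$ units.

*Regions.* A shortest path from a unit of $\mathcal C$ to $\mathcal W$ stays in $\mathcal C$. A breadth-first search from $\mathcal W\cap\mathcal C$ therefore partitions $\mathcal C$ into trees, which we call *regions*. Each region is rooted at a marked unit, its *center*. A path in a region that starts at the center contains at most $R=\lceil1/\varepsilon\rceil\le2/\varepsilon$ units.

Since $\mathcal C$ is connected, the regions can in turn be arranged in a rooted tree in which each non-root region is joined to its parent region by an edge of the network. Fix one such linking edge for each non-root region.

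*Inputs and weights.* Each $v\in\mathcal C$ has the variables $z_v=(a_v,o_v)\in[0,1]^2$. A region has two kinds of *inputs*.

- Each of its units $v$ contributes the input $\chi_v$. This input is located at $v$ and has size $1$.
- Each child region contributes the input $o_u$, where $uv$ is the linking edge and $u$ lies in the child region. This input is located at $v$. Its size is the number of units in the child region and all its descendant regions.

Let $\nu_j$ be the size of input $j$ and $k_j=\nu_j^{1-\eta}$. In each region, call one input of largest size *heavy* and the others *light*. If there are no light inputs, the heavy input has weight $1$. Otherwise, it has weight $1/2$, and the light inputs share the remaining weight $1/2$ in proportion to $k_j$.

Let $\mu_j$ be the weight of input $j$ and $I_j$ its value. Let $\mu(v)>0$ be the total weight located at $v$ and its descendants within the region.

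*Constraints.* Let $\Theta$ be the continuous function that equals $0$ on $[0,1-\delta/2]$, equals $1$ on $[1-\delta/4,1]$, and is affine in between. The *residuals* of a unit $v\in\mathcal C$ are

$$
\begin{aligned}
&\text{(a)}\quad\frac1{\mu(v)}\Big(\sum_{j\text{ located at }v}\mu_jI_j+\sum_{u\text{ child of }v}\mu(u)a_u\Big)-a_v&&\text{for every }v,\\
&\text{(b)}\quad\Theta(a_v)-o_v&&\text{if }v\text{ is a center},\\
&\text{(c)}\quad o_u-o_v&&\text{if }v\text{ has the parent }u,\\
&\text{(d)}\quad o_v&&\text{if }v\text{ is the center of the root region}.
\end{aligned}
$$

Children and parents of units refer to the tree of the region. Thus, (a) carries the weighted average of the inputs to the center, (b) applies a threshold, and (c) distributes the result.

Let $g_v$ be the largest residual of $v$ divided by $5b$, minus $t$. The residuals are $2b$-Lipschitz in $y_v$ and $(1+4/\delta)$-Lipschitz in $z$, and $1+4/\delta\le5b$. Only (b) is nonconvex, and it occurs at marked units. Hence, the assumptions hold. All residuals are at most $1$, so $\Psi(\xi,0)\le1/(5b)$.

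*Optimal value.* Let $y=\mathbf 1-\xi$, and suppose that all residuals are at most $\gamma=\delta\varepsilon/16$. We show by induction over the tree of regions that $o_v\ge1-\gamma$ at the center of a region and $o_v\ge1-R\gamma$ throughout the region.

By (D1) and the induction hypothesis, all inputs of the region are at least $1-R\gamma$. The first term in (a) is a convex combination, so at most $\gamma$ is lost per unit on the way to the center. The center thus satisfies

$$
a_v\ge1-2R\gamma\ge1-\delta/4 .
$$

Therefore $\Theta(a_v)=1$, and (b) and (c) complete the induction.

At the root, this contradicts (d), because $\gamma<1/2$. Hence, $\Psi(\xi,0)>\gamma/(5b)$ for every $\xi$, and

$$
f^*\ge\frac{\gamma}{5b}\ge\frac{\varepsilon}{80b^2}.
$$

*Discretized value.* Given $\xi$ and $y$, define $z$ recursively by setting the residuals (a)–(c) to zero. All values lie in $[0,1]$. The variables $o_v$ of a region then have a common value, which we call its *output*. If the output of the root region is zero, then $\psi((\xi,0),y)\le0$.

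Fix $y$ and draw $\xi$ uniformly. We claim that a region whose inputs have total size $\nu$ has a positive output with probability at most $2^{-b\nu^{1-\eta}}$.

By (D2) and induction, input $j$ is positive with probability at most $2^{-bk_j}$. The inputs are independent, because they depend on disjoint sets of units. The claim is immediate if there is only one input. Otherwise, let $k_0$ belong to the heavy input, and let $K$ be the sum of the $k_j$ over the light inputs.

A positive output requires that the vanishing inputs have total weight less than $\delta/2$. The heavy input must then be positive, and so must a set of light inputs whose $k_j$ sum to at least $(1-\delta)K$. Since $k_j\ge1$, there are at most $2^K$ sets of light inputs. The probability of a positive output is thus at most

$$
2^{-bk_0}\,2^K\,2^{-b(1-\delta)K}\le2^{-b(k_0+(1-2\delta)K)},
$$

where we used $b\delta\ge1$.

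A light input has $2\nu_j\le\nu$, so

$$
(1-2\delta)k_j=\nu_j(2\nu_j)^{-\eta}\ge\nu_j\nu^{-\eta}.
$$

The heavy input satisfies $k_0\ge\nu_0\nu^{-\eta}$. Summation gives $k_0+(1-2\delta)K\ge\nu^{1-\eta}$, which proves the claim.

For the root region, $\nu=m(\varepsilon)$. Since $b>1$, a union bound yields a design $\xi$ for which the root output vanishes at every point of $\mathcal D$. Hence, $f_{\mathcal D}(0)\le0$. □

Theorems 4.1 and 4.2 hold however the points are selected. They apply in particular to the complete algorithm of [1], whose lower bounds never exceed $f_{\mathcal D}(0)$ for the current discretization.

### 4.3 Discretization Complexity

**Definition 4.1** (*Discretization complexity*) Fix a network and $b$. Consider all instances that satisfy Assumptions 1 and 2 with $h_v\equiv0$ and $\mathcal Y=[0,1]^{bn}$. Then $N(\tau)$ is the least number such that each of them has a discretization with $|\mathcal D|\le N(\tau)$ and $f_{\mathcal D}(0)\ge f^*(\tau)$. The number $N^{\mathrm{bin}}(\tau)$ is defined in the same way with $\mathcal Y=\{0,1\}^{bn}$.

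**Theorem 4.3** *Let $\Delta\ge2$ and $\eta\in(0,1)$, and let $b$ satisfy $2^b\ge6\Delta^2$ and $b\ge2/(1-2^{-\eta})$. There is a constant $C=C(\Delta,b)$ such that for every network and every $0<\tau<1/C$,*

$$
\max\{s(C\tau),\,m(C\tau)^{1-\eta}\}\;\le\;\log_2N(\tau)\;\le\;C\,p(\tau/3)\log_2(1/\tau).
$$

*The same bounds hold for $N^{\mathrm{bin}}(\tau)$ without the factor $\log_2(1/\tau)$.*

*Proof* Apply Theorem 3.2 with $\kappa=0$ and with $Q=\lceil3/\tau\rceil^b$ or $Q=2^b$, respectively. This gives the upper bounds for sufficiently large $C$.

Choose also $C>80b^2$ and put $\varepsilon=C\tau$. The gaps in Theorems 4.1 and 4.2 then exceed $\tau$. By (4), the discretizations considered there satisfy $f_{\mathcal D}(0)<f^*(\tau)$, which gives the lower bounds. □

**Corollary 4.1** *Let $b$ be as in Theorem 4.3, and consider a family of networks with degrees at most $\Delta$. Then $N(\tau)$ is bounded on the family for every $\tau>0$ if and only if $p(\varepsilon)$ is bounded on the family for every $\varepsilon\in(0,1)$.*

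## 5 Example Networks

Let $\beta(r)$ be the largest number of units within distance $r$ of a unit. The following estimates are standard; sharper ones of this kind for trees and planar graphs are given in [19].

**Proposition 5.1** *Let $\varepsilon\in(0,1)$.*

(i) *Every network satisfies $s(\varepsilon)\ge\frac12\beta(1/(2\varepsilon))$.*

(ii) *If the network has no $K_k$ minor, then $s(\varepsilon)\le\beta(C_k/\varepsilon)$, where $C_k$ depends only on $k$.*

(iii) *If the network is a subgraph of the lattice $\mathbb Z^d$, then $s(\varepsilon)\le\lceil1/\varepsilon\rceil^d$.*

(iv) *If at least $\alpha|\mathcal S|$ edges leave every set $\mathcal S$ of at most $n/2$ units, then $s(\varepsilon)>n/2$ for $\varepsilon<\alpha/\Delta$.*

*Proof* (i) A unit within distance $1/(2\varepsilon)$ of $v$ lies in the same part as $v$ with probability at least $1/2$. The bound follows by taking the expected size of that part.

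(ii) By the theorem of Klein, Plotkin, and Rao [24], a graph without a $K_k$ minor has a random partition that cuts each edge with probability at most $\varepsilon$ and in which any two vertices of a part are within distance $C_k/\varepsilon$. Splitting the parts into connected components cuts no further edge.

(iii) Use a uniformly shifted tiling by cubes of side $\lceil1/\varepsilon\rceil$, and again split the parts into components.

(iv) A partition into parts of at most $n/2$ units cuts at least $\alpha n/2$ of the at most $\Delta n/2$ edges. □

Part (ii) covers planar networks and networks of bounded treewidth. Table 1 lists the consequences of Theorem 4.3 and Proposition 5.1 in the absence of marked units.

**Table 1** Discretization complexity for $\mathcal W=\emptyset$, with $\Delta$ and $b$ fixed as in Theorem 4.3. The first four rows give the supremum over the family as $\tau\to0$. For $N(\tau)$, the upper bounds acquire a factor $\log(1/\tau)$.

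| Family of networks | $\log_2N^{\mathrm{bin}}(\tau)$ |
|---|---|
| Chains | $\Theta(1/\tau)$ |
| Lattices of fixed dimension $d$ | $\Theta(\tau^{-d})$ |
| Complete binary trees | $2^{\Theta(1/\tau)}$ |
| Planar networks, or bounded treewidth ($\Delta\ge3$) | $2^{\Theta(1/\tau)}$ |
| Expanders, with $\tau$ small and fixed | $\Theta(n)$ |

Treewidth thus does not determine the difficulty of discretization. In the worst case, trees need far more points than two-dimensional lattices.

Marked units add little if they are well separated. If their mutual distances are at least $2/\varepsilon+1$, then $m(\varepsilon)\le\beta(1/\varepsilon)$. For randomly placed marked units, there is a threshold.

**Corollary 5.1** *Let $d\ge2$, and let $\eta$ and $b$ be as in Theorem 4.3 with $\Delta=2d$. Mark each unit of the lattice $\{1,\dots,k\}^d$ independently with probability $\lambda$. There are constants $c_1,c_2>0$, depending only on $d$, $b$, and $\kappa$, such that the following hold for fixed $\lambda$ and fixed small $\tau$, with probability tending to $1$ as $n=k^d\to\infty$.*

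(i) *If $\lambda\le c_1\tau^d$, Algorithm 1 adds at most $n^{O(1)}$ points on every instance that satisfies Assumptions 1–3. The exponent depends on $\tau$, $d$, $b$, and $\kappa$.*

(ii) *If $\lambda\ge c_2\tau^d$, then $\log_2N(\tau)\ge(n/3)^{1-\eta}$.*

*Proof* (i) Let $\varepsilon=\tau/(6+6\kappa)$ and $\ell=\lceil1/\varepsilon\rceil$. Tile the lattice by cubes of side $\ell$, and call a cube *occupied* if it contains a marked unit. Cubes are occupied independently, each with probability at most $\lambda\ell^d$. Join two cubes if their indices differ by at most $2$ in every coordinate. The resulting graph has degrees less than $5^d$.

Assign to each unit of $\mathcal W_\varepsilon$ the cube of a nearest marked unit. Adjacent units are assigned equal or joined cubes, and each cube is assigned to at most $(3\ell)^d$ units.

For small $c_1$, we have $5^{2d}\lambda\ell^d\le1/2$. By Proposition 2.1, a connected set of $j$ occupied cubes then exists with probability at most $n2^{-j}$. Taking $j=\lceil2\log_2n\rceil$ gives $m(\varepsilon)=O(\log n)$ with probability tending to $1$. Since $s(\varepsilon)\le\ell^d$, Theorem 3.1 proves (i).

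(ii) Let $\varepsilon=C\tau$ with $C$ from Theorem 4.3. Use cubes of side $\lceil1/(d\varepsilon)\rceil$ and discard incomplete ones. An occupied cube is contained in $\mathcal W_\varepsilon$. Each cube is occupied with probability at least $1-\exp(-\lambda(d\varepsilon)^{-d})$, which is arbitrarily close to $1$ for large $c_2$.

For site percolation in a box of dimension $d\ge2$ with density sufficiently close to $1$, the largest cluster contains at least half of the sites with probability tending to $1$ [25]. Hence, $m(\varepsilon)\ge n/3$ with probability tending to $1$, and Theorem 4.3 proves (ii). □

## 6 Conclusions

For ESIPs with local, uniformly scaled constraints on a network of bounded degree, the patch size governs the worst-case number of discretization points. Where it is bounded, the adaptive procedures need a number of iterations that is at most linear in the number of units. For product sets, a bounded number of points then certifies feasibility. Where the patch size is large, no selection rule avoids a large discretization on all instances. Nonconvex units enter only through the clusters that they form at distances of order $1/\tau$.

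The results have limits. The dependence on $\tau$ is severe, and although the lower bounds show this to be unavoidable in the worst case, the estimates do not predict iteration counts on typical instances. The lower bounds concern discretization and leave room for other methods, such as dynamic programming [14]. Constraints that involve the lower-level variables of all units, such as a bound on the total operating cost, are not covered. Finally, it remains open whether the loss $\eta$ and the logarithmic factor in Theorem 4.3 are necessary.
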